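# Beyond Ideal Double Adaptive Optimization with One Gradient per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double adaptive methods learn a diagonal preconditioner together with sampling probabilities for the training examples. The guarantee of DASGrad relies on ideal probabilities, which cost all $n$ gradients at every step. We give a method that evaluates at most one gradient per step. Up to an absolute constant and an additive term of order $n\log^3(ndT)$, it attains the ideal regret bound for every fixed diagonal preconditioner and every step size simultaneously. It also competes with every choice of control variates, and discounts the part of each gradient that is explained by curvature around the optimum. Without being told which case holds, it has polylogarithmic regret on smooth losses, and minimax optimal regret on nonsmooth losses up to the logarithms in the additive term.

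## 1 Introduction and Motivation

Stochastic gradient descent has two well studied adaptive refinements. Adaptive moment methods such as AdaGrad and AMSGrad rescale the coordinates [2, 3]. Adaptive probability methods sample examples with large gradients more often [4].

Gutierrez, Li, Challu and Dubrawski [1] combined the two in DASGrad. Their regret bound is smallest when each example is drawn in proportion to the preconditioned norm of its current gradient, and computing these probabilities takes a full pass over the data. Later samplers need only one gradient per step. However, they either compete with a fixed distribution or need the ideal distribution to move slowly.

We show that neither restriction is necessary, even when the preconditioner is unknown, and that the ideal bound can itself be improved. Our method, CalGrad, gives up unbiased gradient estimates. It clips each importance weight after seeing the gradient, and it chooses the probabilities so that the resulting bias is controlled in every coordinate.

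## 2 Adaptive Gradient Methods

**Notation.** Operations on vectors are elementwise. For a positive vector $H$, let $\|x\|_H^2=\sum_hH_hx_h^2$, and let $\Pi_{\Theta,H}$ be the projection onto $\Theta$ in this norm. The set $\Delta_+^d$ consists of the positive vectors with sum one. For $q\in\Delta^d_+$ we have $\|g\|_1\le\|g\|_{q^{-1}}$. The letter $C$ denotes absolute constants.

**Stochastic Optimization Framework.** Let $f=\frac1n\sum_if_i$, where each $f_i$ is convex on a compact convex set $\Theta\subset\mathbb R^d$. As in [1], $\Theta$ has $\ell_\infty$ diameter at most $D$, and $\|\nabla f_i\|_\infty\le G$. We do not need differentiability, so $\nabla f_i$ may be any fixed selection of subgradients. Let $\theta^*$ minimize $f$.

At step $t$ an algorithm reports a parameter $\theta_t\in\Theta$ and may evaluate one component gradient at a point $w_t\in\Theta$. DASGrad takes $w_t=\theta_t$, whereas we report an average of earlier points. The expected regret is
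$$R_T=\sum_{t=1}^T\mathbb E\,[f(\theta_t)-f(\theta^*)].$$
We write
$$L=\ln(10ndT),\qquad \bar G=\frac GT+\sup_{w\in\Theta}\frac1n\sum_i\|\nabla f_i(w)\|_1,$$
$$\phi_q(w)=\frac1n\sum_i\|\nabla f_i(w)\|_{q^{-1}},\qquad \Gamma=\inf_{q\in\Delta_+^d}\,\sup_{w\in\Theta}\phi_q(w).$$

**Adaptive Probabilities Methods.** Bandit samplers [5, 6, 7] compete with a fixed distribution. Borsos, Krause and Levy [7] come within $\tilde O(n^{1/3}T^{2/3})$ of the cumulative variance of the best one. El Hanchi and Stephens [8] track the ideal distributions under smoothness and decreasing step sizes. Zhao et al. [9] track sequences of distributions with bounded total variation. These guarantees measure gradients in a norm fixed in advance.

**Double Adaptive Methods.** Take Theorem 4 of [1] with step size $\alpha/\sqrt t$, no momentum, preconditioner $\hat V^{1/2}=\operatorname{diag}(q)$ and the ideal probabilities. It gives
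$$R_T\le\frac{D^2\sqrt T}{2\alpha}+\sum_{t=1}^T\frac{\alpha}{2\sqrt t}\,\mathbb E\,\phi_q(\theta_t)^2.\tag{1}$$
We call (1) the *ideal bound*. Here $\phi_q^2$ is the mean squared gradient norm minus the variance of the norms, which is the gain over uniform sampling. Corollaries 2.1 and 4.1 of [1], as printed, subtract this variance without its step size factor, so their right sides can become negative. We therefore compare with (1).

AdamBS [10] and AdamCB [11] combine Adam with bandit sampling. Their bounds have a leading term of order $d\sqrt T$ that the sampler does not reduce.

## 3 Convergence Analysis

The method is stated in Section 4, and the proofs are in the Appendix.

### 3.1 Convergence of the Calibrated Method

The tangent of $f_i$ at $w$ underestimates $f_i(\theta^*)$ by
$$E_i(w)=f_i(\theta^*)-f_i(w)-\langle\nabla f_i(w),\theta^*-w\rangle\ge0.$$
A *comparator* consists of a preconditioner $q\in\Delta_+^d$, control variates $z_1,\dots,z_n\in\mathbb R^d$, and curvatures $M_1,\dots,M_n\ge0$ with mean $\bar M$. Its residual is
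$$\Psi_i(w)=\Big(\|\nabla f_i(w)-z_i\|_{q^{-1}}-\sqrt{M_iE_i(w)}\Big)_+,\qquad \Psi=\frac1n\sum_i\Psi_i .$$
The comparator may depend on the losses and on $T$. The algorithm does not know it.

**Theorem 1.** *CalGrad evaluates at most one component gradient per step. For every comparator and every $\alpha>0$,*
$$R_T\le C\left(\frac{D^2\sqrt T}{\alpha}+\sum_{t=1}^T\frac{\alpha}{\sqrt t}\,\mathbb E\,\Psi(w_t)^2+\bar MD^2L+n\bar GDL^3\right).$$

With $z_i=0$ and $M_i=0$ we have $\Psi=\phi_q$. The first two terms are then the ideal bound, evaluated along the query points of CalGrad. Other comparators can give much smaller bounds.

**Corollary 1.1.** *For every comparator, with $\Omega=\sup_\Theta\Psi$,*
$$R_T\le C\big(\Omega D\sqrt T+\bar MD^2L+n\bar GDL^3\big),$$
$$\mathbb E f(\theta_T)-f(\theta^*)\le C\left(\frac{\Omega D}{\sqrt T}+\frac{\bar MD^2+n\bar GDL^2}{T}\right).$$
*In particular, $R_T\le C\,\Gamma D(\sqrt T+nL^3)$ whenever $G\le T\Gamma$. This condition holds for the smallest valid $G$ once $T\ge n$.*

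**Corollary 1.2.** *Let $q\in\Delta_+^d$ be arbitrary.*

*(a) Suppose each $f_i$ is convex on $\mathbb R^d$ and $\Lambda_i$-smooth with respect to $\|\cdot\|_q$. Then*
$$R_T\le C\Big(\frac{D^2L}{n}\sum_i\Lambda_i+n\bar GDL^3\Big).$$

*(b) Suppose $f_i(w)=\max\{0,1-\langle\zeta_i,w\rangle\}$, with $\nabla f_i\in\{0,-\zeta_i\}$. Let $m_i=|1-\langle\zeta_i,\theta^*\rangle|$, and let $J\subseteq[n]$ contain every $i$ with $m_i=0$. Then*
$$R_T\le C\Big(\frac{D\sqrt T}{n}\sum_{i\in J}\|\zeta_i\|_{q^{-1}}+\frac{D^2L}{n}\sum_{i\notin J}\frac{\|\zeta_i\|_{q^{-1}}^2}{m_i}+n\bar GDL^3\Big).$$

### 3.2 Limits of Convergence

**Theorem 2.** *Let $d=4T$, $\Theta=[-D/2,D/2]^d$ and $\Gamma_0>0$. For every randomized algorithm that obtains one component value and subgradient per step, there is an instance with $\Gamma\le\Gamma_0$ on which*
$$R_T\ge\frac{\Gamma_0D}{16}\big(\sqrt T+\min\{n,T\}\big).$$

The two constructions behind this bound are classical [23, 24]. For $T\ge n$, they show that the leading term of $\Gamma D(\sqrt T+nL^3)$ is optimal up to a constant, and the additive term is optimal up to $L^3$.

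## 4 Implementation of Calibrated Gradient Descent

The method has three parts.

*Clipping.* We run AdaGrad on an estimate of SVRG type [12]. Importance weights are clipped at a threshold that doubles or halves, in the manner of quantile clipping [17]. The size of the preconditioner is then governed by the mean of the gradient norms over the examples, whatever the probabilities are.

*Calibration.* The probabilities are used to keep the weights $a_{t,i}$ received by each example close to common weights $b_t$, as measured by a family of tests. This is Blackwell approachability [18] with the Prod update [19], as in online multicalibration [20]. The tests work when every coordinate moves slowly. We ensure this by elastic averaging [21] and a metric that grows with the movement of the iterates [22].

*Lower models.* Calibration removes the bias only up to a constant factor. We therefore apply it to the nonnegative gap between $f_i$ and an affine minorant, as maintained by SDCA and MISO [15, 16]. The lost factor then only slows a geometric contraction.

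Within a stage of $N$ steps the method keeps the query point $w_t$, a common average $u_t$, and an average $r_{t,i}$ for each example. Put
$$x_t=(w_t-u_t)/D,\qquad y_{t,i}=(w_t-r_{t,i})/D.$$
The *tests* of example $i$ are the following sequences $e=(e_t)$ with values in $[-1,1]$:
$$-1,\qquad \mathbb 1[t>j]\quad(0\le j<N),\qquad \pm y_{t,i,h},\quad y_{t,i,h}^2,\quad -x_{t,h}^2\quad(h\in[d]).$$

**Algorithm 1 (CalGrad).** Start from any $\theta\in\Theta$. Let $\kappa=1/144$, $N_0=\lceil10^4nL\rceil$ and $N_{k+1}=\lceil1.001N_k\rceil$. Stage $k$ lasts $N_k$ steps and reports the current $\theta$ at each of them. Stop after $T$ steps in total.

In stage $0$, keep $w_t=\theta$ and use the first $n$ steps to set $c_i=\nabla f_i(\theta)$.

In stage $k\ge1$, let $N=N_k$ and $\bar c=\frac1n\sum_ic_i$. Initialize
$$w_1=u_1=r_{1,i}=\theta,\quad \delta_1=G/T,\quad Q_0=0,\quad H_0=\frac{\delta_1}{dD}\mathbf 1,\quad W_1(i,e)=1.$$
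For $t=1,\dots,N$:

1. Compute $s_i=\sum_eW_t(i,e)\,e_t$ and $s=\sum_i(s_i)_+$.

2. If $s=0$, make no query and set $b_t=\frac1{12n}$, $a_t=0$, $\xi_t=0$, $Q_t=Q_{t-1}$.

   Otherwise draw $i_t$ with probabilities $p_{t,i}\propto s_i\,\mathbb 1[s_i\ge s/(2n)]$ and evaluate $g_t=\nabla f_{i_t}(w_t)$. Let $b_t$ be the largest number in $(0,\frac1{12n}]$ for which
$$a_t=\frac{2b_t}{p_{t,i_t}},\qquad \xi_t=a_t(g_t-c_{i_t}),\qquad Q_t=\sqrt{Q_{t-1}^2+\xi_t^2}$$
satisfy $\|Q_t-Q_{t-1}\|_1\le\delta_t$.

3. Call the step *clipped* if $b_t<\frac1{12n}$. Set $\delta_{t+1}=2\delta_t$ if it is clipped, and $\delta_{t+1}=\delta_t/2$ otherwise.

4. With $a_{t,i}=a_t\mathbb 1[i_t=i]$ and $\rho_t=b_t/L$, update
$$\begin{aligned}
W_{t+1}(i,e)&=W_t(i,e)\big(1+(b_t-a_{t,i})e_t\big),\\
r_{t+1,i}&=r_{t,i}+(a_{t,i}/L)(w_t-r_{t,i}),\\
u_{t+1}&=u_t+\rho_t(w_t-u_t),\qquad w_t'=w_t-\rho_t(w_t-u_t),\\
H_t&=H_{t-1}(1+\rho_tx_t^2/4)+(Q_t-Q_{t-1})/D,\\
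w_{t+1}&=\Pi_{\Theta,H_t}\big(w_t'-(\bar c+\xi_t)/H_t\big).
\end{aligned}$$

At the end of the stage, let $S=\sum_tb_t$ and $\bar w=\frac1S\sum_tb_tw_t$, and set
$$\theta\leftarrow(1-\kappa)\theta+\kappa\bar w,\qquad c_i\leftarrow c_i+\frac nN\sum_ta_{t,i}(g_t-c_i).$$

The indicator tests enter only through the sum of their active weights, which obeys a scalar recursion. A step therefore needs $O(nd)$ memory and arithmetic, one projection, and the solution of one monotone scalar equation.

## 5 Algorithm Comparison

**Against ideal probabilities.** The ideal bound (1) has order $\sqrt T$ whenever $\phi_q$ stays away from zero. This happens even for smooth losses, where Corollary 1.2(a) is polylogarithmic in $T$. For hinge losses, $\phi_q$ counts every example with a nonzero loss. The $\sqrt T$ term of Corollary 1.2(b) counts only the examples in $J$, which can be taken to be those near their kink at the optimum.

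**Against a fixed distribution or a fixed norm.** Let $n\ge3$, let $\Theta$ be the unit disc times $[-1,1]^{d-2}$, and let
$$f_i(v)=n\max\Big\{0,\;v_1\cos\tfrac{2\pi i}n+v_2\sin\tfrac{2\pi i}n-\cos\tfrac\pi{2n}\Big\}.$$
At most one gradient is nonzero at any point, so $\Gamma\le\sqrt2$. The uniform preconditioner has $\sup\phi_q=\sqrt d$. For every fixed distribution and every $q$, the importance weighted gradient has second moment at least $n$ somewhere. Worst-case leading terms based on these choices are thus larger by factors of order $\sqrt d$ and $\sqrt n$.

**Against variance reduction.** AdaGrad step sizes have been combined with SVRG under smoothness or Hölder smoothness [13, 14], and the benefit of few kinks appears in the analysis of SDCA [15]. Theorem 1 obtains both effects with constants averaged over the examples and measured in the best diagonal norm, none of which the algorithm knows. Accelerated methods can be faster on smooth problems, and we claim no optimality for Corollary 1.2.

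## 6 Discussion

**Reported and queried points.** Our regret is charged at $\theta_t$. We do not prove the same bound for the losses at $w_t$. Whether it can be attained with $w_t=\theta_t$ is left open.

**Cost.** The saving is in gradient evaluations. For linear models, the $O(nd)$ bookkeeping per step costs as much as a full gradient. The constants are large, and we report no experiments.

## 7 Conclusion

One gradient per step suffices to compete jointly with the ideal probabilities, the best diagonal preconditioner and the best control variates. The price is an absolute constant and an additive term that is nearly linear in $n$ and polylogarithmic in $d$ and $T$.

## Appendix

### A PROOF OF THEOREM 1

Lemmas 1 to 5 concern one completed stage $k\ge1$, so $10^4nL\le N\le T$. Sums over $t$ run over this stage. A superscript $+$ marks values at the start of the next stage. Terms with a factor $a_t$ vanish at steps without a query.

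We maintain the invariant that $c_i$ is the slope of an affine function $\ell_i$ that is a convex combination of tangents of $f_i$. In particular $\ell_i\le f_i$ and $\|c_i\|_\infty\le G$. Initially $\ell_i$ is the tangent at the starting point. With $\lambda_t$ the tangent of $f_{i_t}$ at $w_t$, define
$$\ell_i^+=(1-\mu_i)\ell_i+\frac nN\sum_ta_{t,i}\lambda_t,\qquad \mu_i=\frac nN\sum_ta_{t,i}.\tag{2}$$
Lemma 1 shows that $\mu_i\le1$, which preserves the invariant. Put
$$\ell=\frac1n\sum_i\ell_i,\qquad B_i=f_i-\ell_i\ge0,\qquad \mathcal G=f(\theta)-\min_\Theta\ell,\qquad \tau=\|Q_N\|_1.$$
Note that $f(\theta)-f(\theta^*)\le\mathcal G$.

Every positive $p_{t,i}$ is at least $1/(2n)$. Hence $a_t,b_t\le1/3$ and $\|\xi_t\|_1\le dG$. Also $a_t\le1/(np_{t,i_t})$. Thus, for any nonnegative $F_1,\dots,F_n$ determined before step $t$,
$$\mathbb E[a_tF_{i_t}\mid\text{past}]\le\frac1n\sum_iF_i.\tag{3}$$
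This is the only use of randomness. Lemmas 1 to 4 hold on every sample path.

**Lemma 1 (calibration).** *For every example $i$, each of its tests $e$, and every $t'\le N$,*
$$\sum_{t\le t'}(b_t-a_{t,i})e_t\le L+\frac13\sum_{t\le t'}(b_t+a_{t,i})e_t^2.\tag{4}$$
*Moreover, $\frac N{36n}\le S\le\frac N{12n}$ and $\kappa\le\mu_i\le1$.*

*Proof.* If $s=0$, the total weight $\sum_{i,e}W_t(i,e)$ changes by $b_t\sum_is_i\le0$. Otherwise let $s'$ be the sum of the scores $s_i$ that are at least $s/(2n)$, so that $s'\ge s/2$. The total weight changes by
$$b_t\sum_is_i-a_ts_{i_t}=b_t\Big(\sum_is_i-2s'\Big)\le0.$$
All weights are positive, so each stays below the initial total $n(N+1+4d)\le \exp(L)$. Take logarithms. The bound $\ln(1+v)\ge v-v^2$ for $|v|\le1/3$, together with $(b_t-a_{t,i})^2\le(b_t+a_{t,i})/3$, gives (4).

For tests of constant sign, (4) yields, with sums over $t\le t'$,
$$\begin{aligned}\sum b_te_t&\le2\sum a_{t,i}e_t+\tfrac32L&&\text{if }e\ge0,\\ \sum a_{t,i}|e_t|&\le2\sum b_t|e_t|+\tfrac32L&&\text{if }e\le0.\end{aligned}\tag{5}$$

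At a clipped step, $\delta_t=\|Q_t-Q_{t-1}\|_1\le\|\xi_t\|_1\le dG$. So $\delta_t\le2dG$ always, and clipped steps outnumber the others by at most $\log_2(2dT)\le2L$. At least $N/2-L\ge N/3$ steps are therefore unclipped, which gives the bounds on $S$.

In particular $S\ge3L$. Applying (5) to the tests $\mathbb 1[t>0]$ and $-1$ gives $S/4\le\sum_ta_{t,i}\le3S$. Hence $\kappa\le\mu_i\le1$. ∎

**Lemma 2 (regret and movement).** *For every $v\in\Theta$ and $h\in[d]$,*
$$\sum_t\big(\langle\bar c,w_{t+1}-v\rangle+\langle\xi_t,w_t-v\rangle\big)\le3D(\tau+\delta_1),\qquad \sum_tb_tx_{t,h}^2\le16L^2.$$

*Proof.* Let $I_t$ be the summand in the first inequality. At step $t$, write $\|\cdot\|$ for $\|\cdot\|_{H_t}$. Optimality of the projection gives
$$\langle\bar c+\xi_t,w_{t+1}-v\rangle\le\tfrac12\|w_t'-v\|^2-\tfrac12\|w_{t+1}-v\|^2-\tfrac12\|w_{t+1}-w_t'\|^2.$$
Young's inequality gives
$$\langle\xi_t,w_t-w_{t+1}\rangle\le\|\xi_t\|_{H_t^{-1}}^2+\tfrac12\rho_t^2\|w_t-u_t\|^2+\tfrac12\|w_{t+1}-w_t'\|^2.$$
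Expanding the squares gives
$$\|w_t'-v\|^2+\|u_{t+1}-v\|^2=\|w_t-v\|^2+\|u_t-v\|^2-2\rho_t(1-\rho_t)\|w_t-u_t\|^2.$$

Let $Z_t=\frac12\|w_t-v\|_{H_{t-1}}^2+\frac12\|u_t-v\|_{H_{t-1}}^2$. Replacing $H_{t-1}$ by $H_t$ increases it by at most
$$D^2\|H_t-H_{t-1}\|_1\le\tfrac14\rho_t\|w_t-u_t\|^2+D\|Q_t-Q_{t-1}\|_1.\tag{6}$$
Since $\rho_t\le1/3$, these four relations combine to
$$I_t+\tfrac14\rho_t\|w_t-u_t\|^2\le Z_t-Z_{t+1}+D\|Q_t-Q_{t-1}\|_1+\|\xi_t\|^2_{H_t^{-1}}.$$
We have $H_t\ge Q_t/D$ and $\xi_t^2\le2Q_t(Q_t-Q_{t-1})$, so the last term is at most $2D\|Q_t-Q_{t-1}\|_1$. Also $Z_1\le D\delta_1$. Therefore
$$\sum_tI_t+\frac14\sum_t\rho_t\|w_t-u_t\|_{H_t}^2\le D\delta_1+3D\tau,\tag{7}$$
which proves the first claim.

Now sum (6) and use (7), with $|I_t|\le2dGD$ and $\tau\le NdG$. This gives
$$D^2\|H_N\|_1\le2D\delta_1+4D\tau+2NdGD\le8TdGD.$$
Hence
$$\prod_t(1+\rho_tx_{t,h}^2/4)\le H_{N,h}/H_{0,h}\le8d^2T^2\le \exp(2L).$$
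Since $\ln(1+v)\ge v/2$ on $[0,1]$, we get $\sum_t\rho_tx_{t,h}^2\le16L$, which is the second claim. ∎

**Lemma 3 (control of the bias).** *For every $i$,*
$$S\,B_i(\bar w)\le4\sum_ta_{t,i}B_i(w_t)+4L\,B_i(\theta)+CDL^2\|\nabla f_i(\bar w)-c_i\|_1.$$

*Proof.* We first show that
$$\Big\|\sum_tb_t(w_t-r_{t,i})\Big\|_\infty\le CDL^2.\tag{8}$$
Fix $h$ and abbreviate $x_t=x_{t,h}$, $y_t=y_{t,i,h}$ and $\eta_t=a_{t,i}/L$. Let
$$X=\sum_t(a_{t,i}+b_t)x_t^2,\qquad Y=\sum_t(a_{t,i}+b_t)y_t^2.$$
By (5) for the test $-x_t^2$ and Lemma 2, $X\le50L^2$.

The difference $\nu_t=x_t-y_t=(r_{t,i,h}-u_{t,h})/D$ starts at zero and satisfies $\nu_{t+1}=\nu_t+\eta_ty_t-\rho_tx_t$. As $\eta_t+\rho_t\le1$, we have $(\eta_ty_t-\rho_tx_t)^2\le\eta_ty_t^2+\rho_tx_t^2$. Thus
$$\nu_{t+1}^2-\nu_t^2\le2(\eta_t+\rho_t)x_ty_t-\eta_ty_t^2.$$
Summing and applying Cauchy–Schwarz gives $\sum_ta_{t,i}y_t^2\le2\sqrt{XY}$. By (5) for the test $y_t^2$, we get $Y\le6\sqrt{XY}+\frac32L$. Hence $Y\le36X+3L\le CL^2$.

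The sum $\sum_ta_{t,i}y_t$ telescopes to $L(r_{N+1,i,h}-r_{1,i,h})/D$, which has absolute value at most $L$. Now (4) for the tests $\pm y_t$ gives $|\sum_tb_ty_t|\le2L+Y/3$. This proves (8).

Next, for $0\le j<t$ let $\omega_{j,t}=\prod_{j<l<t}(1-\eta_l)$. Then $r_{t,i}$ is the convex combination
$$r_{t,i}=\omega_{0,t}\,\theta+\sum_{1\le j<t}\eta_j\omega_{j,t}\,w_j.$$
Telescoping gives $\sum_{t>j}a_{t,i}\omega_{j,t}\le L$. The sequence $(\omega_{j,t})_{t>j}$ is nonnegative and nonincreasing, and it starts at $1$. It is therefore a convex combination of indicators of intervals $(j,t']$. Applying (5) to the test $\mathbb 1[t>j]$ on each interval gives
$$\sum_{t>j}b_t\omega_{j,t}\le2L+\tfrac32L\le4L.$$
Since $B_i$ is convex and nonnegative, it follows that
$$\sum_tb_tB_i(r_{t,i})\le4L\,B_i(\theta)+4\sum_ta_{t,i}B_i(w_t).$$

Finally, $B_i(\bar w)\le B_i(r_{t,i})+\langle\nabla f_i(\bar w)-c_i,\bar w-r_{t,i}\rangle$. Multiply by $b_t$, sum, and use (8). ∎

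**Lemma 4 (contraction).** *With $\gamma=\frac1n\sum_i\|c_i\|_1$,*
$$N\mathcal G^+\le\big(1-\tfrac1{150}\big)N\mathcal G+3D(\tau+\delta_1)+CnDL^2(\bar G+\gamma),\tag{9}$$
$$\sum_ta_tE_{i_t}(w_t)\le N\mathcal G+3D(\tau+\delta_1).\tag{10}$$

*Proof.* By (2), $N\ell^+=\sum_t[\ell+a_t(\lambda_t-\ell_{i_t})]$. The affine function $a_t(\lambda_t-\ell_{i_t})$ has slope $\xi_t$ and takes the value $a_tB_{i_t}(w_t)$ at $w_t$. Lemma 2 therefore gives
$$N\min_\Theta\ell^+\ge\sum_t\ell(w_{t+1})+\sum_ta_tB_{i_t}(w_t)-3D(\tau+\delta_1).\tag{11}$$

Evaluating (2) at $\theta^*$ shows that $\sum_ta_tE_{i_t}(w_t)\le N(f-\ell^+)(\theta^*)$. By (11), $N\ell^+(\theta^*)\ge N\min\ell-3D(\tau+\delta_1)$. Since $f(\theta^*)\le f(\theta)$, this proves (10).

For (9), we bound the two sums in (11). We have $\ell(w_1)-\ell(w_{N+1})\le\mathcal G$, and $\kappa Nb_t/S\le1$ by Lemma 1. Hence
$$\sum_t\ell(w_{t+1})\ge\kappa N\ell(\bar w)+(1-\kappa)N\min\ell-\mathcal G.$$
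Sum Lemma 3 over $i$, and use $nS/4\ge\kappa N$ and $(f-\ell)(\theta)\le\mathcal G$. This gives
$$\sum_ta_tB_{i_t}(w_t)\ge\kappa N(f-\ell)(\bar w)-nL\mathcal G-CnDL^2(\bar G+\gamma).$$
Insert both bounds in (11), and subtract the result from $Nf(\theta^+)\le(1-\kappa)Nf(\theta)+\kappa Nf(\bar w)$. The coefficient of $N\mathcal G$ is $1-\kappa+(nL+1)/N\le1-1/150$. ∎

Now fix a comparator. Let $A_i$ be the average of $\Psi_i$ over the tangency points that make up $\ell_i$, with the same convex weights. Let $A=\frac1n\sum_iA_i$. Write $\mathbb E_0$ for expectation given the past at the start of the stage, and put $P=(\mathbb E_0\sum_t\Psi(w_t)^2)^{1/2}$.

**Lemma 5 (size of the preconditioner).**
$$\delta_1+\mathbb E_0\tau\le C\big(\delta_1+P+\sqrt N\,A+\sqrt{\bar MN\mathcal G}+\bar MD\big).$$

*Proof.* Let $\pi_t=Q_t-Q_{t-1}$. Then $\|\pi_t\|_1\le\delta_t$ and $\pi_tQ_t\le\xi_t^2$. By Cauchy–Schwarz,
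$$\sum_h\pi_{t,h}\sqrt{Q_{t,h}/q_h}\le\sqrt{\delta_t}\,\|\xi_t\|_{q^{-1}}.$$
Sum over $t$ and compare the left side with an integral. Together with Jensen's inequality, this gives
$$\tfrac23\tau^{3/2}\le\tfrac23\sum_hq_h(Q_{N,h}/q_h)^{3/2}\le\sum_t\sqrt{\delta_t}\,\|\xi_t\|_{q^{-1}}.\tag{12}$$

The thresholds at clipped steps sum to at most $\tau$. The increment $\delta_{t+1}-\delta_t$ equals $\delta_t$ at those steps and $-\delta_t/2$ at the others. Since $\delta_{N+1}\ge0$, we get $\sum_t\delta_t\le2\delta_1+3\tau$. With $m=\delta_1+\mathbb E_0\tau$, it follows that $\mathbb E_0\sum_t\delta_t\le3m$.

The average of $E_i$ over the tangency points of $\ell_i$ is $B_i(\theta^*)$. By concavity of the square root, $\|c_i-z_i\|_{q^{-1}}\le A_i+\sqrt{M_iB_i(\theta^*)}$. Since $\frac1n\sum_iB_i(\theta^*)\le\mathcal G$,
$$\chi:=\frac1n\sum_i\|c_i-z_i\|_{q^{-1}}\le A+\sqrt{\bar M\mathcal G}.$$

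By the definition of the residual,
$$\|\xi_t\|_{q^{-1}}\le a_t\big(\Psi_{i_t}(w_t)+\|c_{i_t}-z_{i_t}\|_{q^{-1}}\big)+a_t\sqrt{M_{i_t}E_{i_t}(w_t)}.$$
Insert this in (12) and take expectations, noting that $\delta_t$ is determined before step $t$. By (3) and Cauchy–Schwarz, the first part contributes at most
$$\mathbb E_0\sum_t\sqrt{\delta_t}\,(\Psi(w_t)+\chi)\le\sqrt{3m}\,(P+\sqrt N\chi).$$
By Cauchy–Schwarz, (3) and (10), the second part contributes at most
$$\Big(\mathbb E_0\sum_t\delta_ta_tM_{i_t}\Big)^{1/2}\Big(\mathbb E_0\sum_ta_tE_{i_t}(w_t)\Big)^{1/2}\le\sqrt{3m\bar M}\,\sqrt{N\mathcal G+3Dm}.$$

If $m\le2\delta_1$, the lemma holds. Otherwise $\mathbb E_0\tau^{3/2}\ge(m/2)^{3/2}$, and dividing by $\sqrt m$ gives
$$m\le C\big(P+\sqrt NA+\sqrt{\bar MN\mathcal G}+\sqrt{\bar MDm}\big).$$
Young's inequality absorbs the last term. ∎

**Proof of the theorem.** Index quantities by their stage, and let $K$ be the last stage started. If $K=0$, then $R_T\le N_0\bar GD$ and we are done. Otherwise $K\le CL$. Put
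$$U_k=N_k\,\mathbb E\mathcal G_k,\qquad V_k=\sqrt{N_k}\,\mathbb EA_k,\qquad P_k=\Big(\mathbb E\sum_{t\in\text{stage }k}\Psi(w_t)^2\Big)^{1/2}.$$
The initial tangents give $U_1\le CnL\bar GD$, $V_1\le2P_0$ and $\gamma_1\le\bar G$.

By (2), (3) and $\mu_i\ge\kappa$,
$$\mathbb E_0\gamma^+\le(1-\kappa)\gamma+\bar G,\qquad \mathbb E_0A^+\le(1-\kappa)A+P/\sqrt N.$$
The first inequality gives $\mathbb E\gamma_k\le144\bar G$. Since $N_{k+1}\le1.002N_k$, the second gives, for $1\le k<K$,
$$V_{k+1}\le0.999\,V_k+2P_k.\tag{13}$$

Insert Lemma 5 in (9). Use $\delta_1\le\bar G$, and bound the term proportional to $D\sqrt{\bar MN\mathcal G}$ by $N\mathcal G/300+C\bar MD^2$. Since $1.002\,(1-1/300)\le0.999$, we obtain
$$U_{k+1}\le0.999\,U_k+C\big(DP_k+DV_k+\bar MD^2+n\bar GDL^2\big).\tag{14}$$

Summing (13) and (14) over the stages yields
$$R_T\le N_0\bar GD+\sum_{k=1}^KU_k\le C\Big(D\sum_{k<K}P_k+\bar MD^2L+n\bar GDL^3\Big).$$
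Finally,
$$DP_k\le\frac{D^2\sqrt{N_k}}{2\alpha}+\frac{\alpha P_k^2}{2\sqrt{N_k}}.$$
The lengths grow geometrically. Hence $\sum_{k<K}\sqrt{N_k}\le C\sqrt T$, and every global time $t$ in stage $k$ satisfies $t\le CN_k$. The theorem follows. ∎

### B PROOF OF COROLLARIES 1.1 AND 1.2

For the regret bound of Corollary 1.1, use $\Psi\le\Omega$ in Theorem 1 and take the infimum over $\alpha$.

The bound for $\theta_T$ is immediate if $K=0$, since the error is at most $\bar GD$. Otherwise $P_k\le\Omega\sqrt T$ for $k<K$, so (13) and (14) give
$$U_K\le C(\Omega D\sqrt T+\bar MD^2+n\bar GDL^2).$$
Divide by $N_K\ge T/C$.

For the last claim, take $z_i=0$ and $M_i=0$, and then the infimum over $q$. We have $\bar G\le\Gamma+G/T$. Also $\|\nabla f_i(w)\|_\infty\le n\phi_q(w)$ for every $q$, so the smallest valid $G$ is at most $n\Gamma$.

For Corollary 1.2, take $z_i=\nabla f_i(\theta^*)$.

(a) The standard inequality for smooth convex functions on $\mathbb R^d$ reads $\|\nabla f_i(w)-z_i\|_{q^{-1}}^2\le2\Lambda_iE_i(w)$. Thus $M_i=2\Lambda_i$ gives $\Psi=0$.

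(b) If $\nabla f_i(w)\ne z_i$, the two gradients differ by $\pm\zeta_i$ and $E_i(w)=m_i$. Take $M_i=\|\zeta_i\|_{q^{-1}}^2/m_i$ for $i\notin J$, and $M_i=0$ for $i\in J$. Then $\Omega\le\frac1n\sum_{i\in J}\|\zeta_i\|_{q^{-1}}$. ∎

### C PROOF OF THEOREM 2

We give two random instances. Both satisfy $\phi_q\le\Gamma_0$ for the uniform $q$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

For the first instance, draw independent uniform signs $\sigma_h$ and let every $f_i(v)$ equal $\frac{\Gamma_0}{\sqrt d}\max_h\sigma_hv_h$. The minimum is $-\Gamma_0D/(4\sqrt T)$. Treat the reported points as additional queries, so that there are at most $2T$ queries.

To answer a query $v$, scan the coordinates in decreasing order of $|v_h|$, breaking ties by index and revealing $\sigma_h$ along the way. Stop at the first $h$ with $\sigma_hv_h\ge0$. This coordinate attains the maximum, so it determines a valid answer, and $f(v)\ge0$. If the scan does not stop, answer with the first maximizing coordinate.

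Call a newly revealed sign a *head* if it equals the sign of $v_h$, where zero counts as positive. These outcomes are independent fair coins, and a head ends the current scan. A scan that fails to stop has exposed all $4T$ signs, with fewer than $2T$ heads in total. This has probability at most $1/2$. So with probability at least $1/2$ every reported point has $f\ge0$, and the expected regret is at least $\Gamma_0D\sqrt T/8$.

For the second instance, draw a uniform index $j$ and a uniform sign $\sigma$. Let $f_j(v)=\sigma\frac{n\Gamma_0}d\sum_hv_h$, and let the other losses be zero. The minimum of $f$ is $-\Gamma_0D/2$.

For $t\le\lceil n/2\rceil$, index $j$ has not been queried before step $t$ with probability at least $1/2$. On that event $\theta_t$ is independent of $\sigma$, so $f(\theta_t)$ has conditional mean zero. Each such step thus has expected regret at least $\Gamma_0D/4$, and the total is at least $\Gamma_0D\min\{n,T\}/8$.

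The larger of the two lower bounds is at least their average, and some fixed instance attains it. ∎
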